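\documentclass[a4paper,11pt,notitlepage]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\title{Accurate collective decisions without tuning to criticality: the exact speed--accuracy law of large ring lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Networks of noisy, saturating units are thought to resolve a weak common signal only when their coupling is tuned close to a bifurcation. Their performance has been attributed to the leading eigenvalue of the adjacency matrix and the participation ratio of its eigenvector. We show that ring lattices depart from both expectations. We take $N$ initially undecided units with fixed noise, each joined to $R=\lfloor N^\rho\rfloor$ neighbors on either side, where $0<\rho<1$. For every fixed total coupling above the noise-corrected threshold, and for signals $I$ of order $1/N$, we find the exact joint law of the decision and its time as $N\to\infty$. Accuracy is a logistic function of $NI$. The decision time, on the scale $N^2/R$, is the maximum of an explicit sequence of independent exponential variables. A random regular network with the same leading eigenvalue, eigenvector and coupling performs at chance over these times whenever $I\ll(N\log N)^{-1/2}$. The proof follows the ring from its unstable initial state to a system of annihilating domain walls.
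\end{abstract}

\section*{Introduction}

When many individuals see the same faint signal through independent noise, a group can be far more accurate than its members. It must average over individuals and over time, and it must eventually commit. These demands conflict, because the positive feedback that produces commitment also ends the averaging. One resolution is to hold the feedback at the edge of instability, an instance of the hypothesis that living collectives operate near critical points \cite{MB}.

Daniels and Romanczuk \cite{DR}, building on \cite{DFK,AJD}, asked which features of a network govern this tradeoff. From simulations and a local expansion they identified three: the leading eigenvalue $\lambda_c$, the participation ratio $p$ of its eigenvector, and the distance from the bifurcation. They concluded that weak signals require tuning near the bifurcation, where the decision time peaks at order $\sqrt p\le\sqrt N$. The time $\sqrt N$ is also the rigorous scale of critical slowing in mean-field systems \cite{Daw}. No decision made in that time can resolve a signal much smaller than $N^{-3/4}$.

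There are indications of other strategies. Linear accumulators on networks can be accurate, though their decision threshold is imposed externally \cite{SL}. A finite observation time can move the best operating point away from criticality \cite{APZL}. In simulations of social learning, cycles are slower but more reliable than complete graphs \cite{Zol}. Closest to the mechanism studied here, Loewenstein and Sompolinsky \cite{LS} observed that a front in a bistable medium integrates its input.

Much is known about such fronts. They exist and are stable in nonlocal equations \cite{EM,DOPT}. Under weak noise a single front or bump performs Brownian motion \cite{Fun,BDP,XZZ,AN}, and there are corresponding results for finitely many well-separated fronts \cite{Web,SB}. The first appearance of a pattern from the unstable state has been described for the stochastic Allen--Cahn equation \cite{BVV}. Computing a decision probability requires the whole passage between these regimes. We know of no earlier result that covers it. The number of fronts diverges with $N$, they start too close together to be treated separately, and the signal is smaller than the errors in the usual expansion around one front.

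In this work we follow that passage for ring lattices whose degree grows as a power of $N$. We obtain the limiting joint law of speed and accuracy at every fixed coupling in the ordered phase, and compare it with the performance of well-mixed networks that have the same leading mode.

\section*{Results}

\subsection*{Decision dynamics on a ring lattice}

With time in units of the relaxation time of one unit, the model of \cite{DR} is
\begin{equation}\label{model}
ds_i=\Big(-s_i+\mu\sum_jA_{ij}\tanh s_j+I\Big)dt+\sigma\,dW_i,\qquad s_i(0)=0,
\end{equation}
where the $W_i$ are independent Brownian motions. In the ring lattice, $A_{ij}=1$ if the cyclic distance between $i$ and $j$ is between $1$ and $R=\lfloor N^\rho\rfloor$, and $A_{ij}=0$ otherwise. Thus $\lambda_c=2R$ and $p=N$. Throughout, $\sigma>0$, $\rho\in(0,1)$ and the total coupling $\Lambda=\mu\lambda_c$ are fixed as $N\to\infty$.

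We remove each unit's private noise by writing
\[
u_i=s_i-z_i^\circ,\qquad z_i^\circ(t)=\sigma\int_0^te^{-(t-t')}dW_i(t').
\]
The variable $u_i$ is a running average of the input that unit $i$ receives from its neighbors and from the signal.

\subsection*{Locating the transition and the domain wall}

Let $z$ be the stationary solution of $dz=-z\,dt+\sigma\,dW$, and put
\[
g(a)=\E\tanh(a+z(0)),\qquad
\Gamma(a)=\int_{-\infty}^{\infty}\mathrm{Cov}\big(\tanh(a+z(0)),\tanh(a+z(t))\big)\,dt .
\]
The function $g$ is odd, and strictly concave on $(0,\infty)$. The noise-corrected threshold is $\Lambda_c=1/g'(0)=1+\sigma^2/2+O(\sigma^4)$. For $\Lambda>\Lambda_c$ the equation $u^*=\Lambda g(u^*)$ has one positive solution, and $\Lambda g'(u^*)<1$.

We say that the network has \emph{decided} for $\pm$ when $\pm u_i\ge u^*/2$ for every $i$. The first such time is $t_D$. Since the mean of the private noises tends to zero, this decision agrees with the readout $\mathrm{sign}\sum_is_i$ used in \cite{DR}.

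Regions of opposite opinion are separated by a wall, an odd increasing solution of
\begin{equation}\label{front}
\phi(x)=\frac\Lambda2\int_{x-1}^{x+1}g(\phi(y))\,dy,\qquad \phi(\pm\infty)=\pm u^*,
\end{equation}
constructed in Lemma~\ref{L:front}. Its mobility $m$ and diffusion constant $D$ are
\begin{equation}\label{constants}
\alpha=\int g'(\phi)\phi'^2\,dx,\qquad m=\frac{2g(u^*)}{\alpha},\qquad D=\frac1{\alpha^2}\int\Gamma(\phi)\phi'^2\,dx .
\end{equation}
They depend only on $\Lambda$ and $\sigma$.

\subsection*{Exact law of speed and accuracy}

\begin{theorem}\label{T:ring}
Fix $\sigma>0$, $\rho\in(0,1)$ and $\Lambda>\Lambda_c$, and let $T_N=N^2/(DR)$. On the ring lattice, suppose that $mNI/D\to\beta\in\mathbb R$. Then for every $t>0$,
\begin{equation}\label{law}
\Pp\big(t_D\le tT_N,\ \text{the decision is }\pm\big)\longrightarrow
\frac1{1+e^{\mp\beta}}\prod_{k=1,3,5,\dots}\Big(1-e^{-(\beta^2+\pi^2k^2)t}\Big).
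\end{equation}
If instead $I\to0$ and $NI\to\infty$, the decision is correct with probability tending to one, and $t_D/T_N\to0$ in probability. In both cases, with probability tending to one, the decision persists until time $e^{\sqrt R}$, whether or not the signal is removed after $t_D$.
\end{theorem}

So the signal needed for an accurate decision is of order exactly $1/N$ throughout the ordered phase. In the limit, the outcome and its time are independent. The range $R$ affects only the speed. The Appendix shows that
\begin{equation}\label{bounds}
\frac{2g(u^*)}{\sigma^2}\le\frac mD\le\frac{2g(u^*)}{\sigma^2g'(u^*)} .
\end{equation}
At fixed $NI$, the limiting accuracy therefore falls to chance as $\Lambda$ decreases to $\Lambda_c$.

The mechanism is as follows. Local commitment is fast and nearly random, and it divides the ring into domains. Translating a wall costs nothing, so each wall accumulates evidence whatever the value of $\Lambda$. In units of the interaction range, it moves with drift $mI$ and variance $D/R$ per unit time. Walls annihilate on meeting, and the decision is made when the last pair disappears. The first factor in (\ref{law}) has the form of Kimura's fixation probability from frequency $1/2$ \cite{Kim}.

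\subsection*{Comparing networks with the same leading mode}

\begin{theorem}\label{T:mixed}
Keep $\sigma$, $\rho$ and $\Lambda>\Lambda_c$ fixed. Replace the ring by $2R$-regular graphs in which every eigenvalue except the leading one is $o(R)$ in absolute value. Let a signal $I=o\big((N\log N)^{-1/2}\big)$ be applied for any duration. Then $\Pp\big(\sum_is_i(T)>0\big)\to1/2$, uniformly over $0<T\le e^{\sqrt R}$.
\end{theorem}

A uniformly random $2R$-regular graph qualifies, since its other eigenvalues are $O(\sqrt R)$ with probability tending to one \cite{TY}. It shares with the ring its degrees, its leading eigenvalue and eigenvector, and its distance from the bifurcation. Yet for $I=N^{-\gamma}$ with $1/2<\gamma<1$, the accuracy of the ring tends to one and that of the random graph tends to one half. For $\gamma>3/4$ the untuned ring also resolves signals that are invisible to any network within time $O(\sqrt N)$; see (D) in the Appendix.

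\section*{Discussion}

We find that tuning to a bifurcation is not necessary for resolving weak signals in model (\ref{model}). We also find that $\lambda_c$, $p$ and the distance from the bifurcation do not determine performance across all networks. These statistics describe how the undecided state loses stability. On the ring, the outcome is settled much later, by the motion of the boundaries between groups that disagree. This does not conflict with the simulations of \cite{DR}, which concern small random networks.

The ring pays for its accuracy in time. It takes order $N^{2-\rho}$ to resolve a signal of order $1/N$, whereas an observer with access to all the inputs needs order $N$. It also relies on regular wiring, since translation symmetry does the work otherwise done by tuning. We expect sufficiently irregular wiring to pin the walls, but we prove nothing about that case. Our theorems are asymptotic, give no useful error bounds for small groups, and do not cover rings of bounded degree.

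Two parts of the proof may be useful for other monotone systems. The first controls the drift of a wall below the accuracy of our perturbation expansion, by combining monotonicity with symmetry. It is related to approximate-additivity arguments for edge speeds in oriented percolation \cite{Dur}. The second shows that clean domains fill the ring, without describing the crowded pattern that precedes them. Neither uses reversibility.

\section*{Appendix}

\subsection*{Notation and comparison estimates}

Place unit $i$ at the site $x=i/R$, so that the ring has length $L=N/R$. Functions on the ring are $L$-periodic functions on $R^{-1}\mathbb Z$, and functions of sites are extended to $\mathbb R$ by linear interpolation. Write $\|\cdot\|$ for the supremum norm, $\langle\cdot,\cdot\rangle$ for the integral pairing, and
\[
Jf(x)=\frac{\Lambda}{2R}\sum_{0<|y-x|\le1}f(y).
\]
We use the scales
\[
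\ell=\log N,\quad w=\ell^{1.1},\quad t_s=\ell^{1.05},\quad \eta=e^{-\ell^{1.02}},\quad \eps=\ell R^{-1/2},\quad \tau=R^{1/20}.
\]
A \emph{block} is a time interval of length $\tau$. Constants $c,C$ do not depend on $N$, and $\tilde O$ hides powers of $\ell$. ``With high probability'' means with probability tending to one.

\emph{Negligible} means $O(N^{-k})$ for every $k$. Our random variables have polynomially bounded moments. An event of negligible probability also has negligible conditional probabilities, outside another such event. We therefore discard these events without further comment.

Let $z_y=z_y^\circ+e^{-t}z_y(0)$ be independent stationary noises on the ring, with filtration $\F_t$. We consider solutions, not necessarily periodic, of
\begin{equation}\label{E}
\dot U=-U+J\tanh(U+z)+h,\qquad |h(x,t)|\le1/R .
\end{equation}
The network state $u$ solves this equation with noise $z^\circ$ and input $I$. After time $t_s$ it also solves it with noise $z$ and input $I+O(\eta^2)$. Since $J$ maps bounded functions to Lipschitz functions, all solutions used below have bounded norm and bounded Lipschitz constant. We call such profiles \emph{regular}.

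Put $F_y(a,t)=\tanh(a+z_y(t))-g(a)$, and let $F(U)$ denote $y\mapsto F_y(U(y),t)$.

\begin{lemma}\label{L:noise}
Outside an event of negligible probability, for all $t\le N^3$ and all regular $U,U'$,
\[
\|JF(U)\|\le C\eps,\qquad\text{and}\qquad \|JF(U)-JF(U')\|\le C\ell R^{-3/5}\ \text{ if }\ \|U-U'\|\le R^{-2/5}.
\]
The same holds for $z^\circ$, with $g_t(a)=\E\tanh(a+z^\circ(t))$ in place of $g$.
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality on a polynomially fine grid in $(a,t)$, and use the H\"older continuity of $z$ between grid points. For all bounded $a$ and every set $S$ of at most $2R+1$ consecutive sites, this gives
\begin{equation}\label{sums}
\Big|\sum_{y\in S}F_y(a,t)\Big|+\Big|\sum_{y\in S}\partial_aF_y(a,t)\Big|\le\ell\,|S|^{1/2}.
\end{equation}
Write $F_y(U(y))=F_y(-C)+\int_{-C}^C\partial_aF_y(a)1\{U(y)>a\}\,da$. In a window of length $2$, the set $\{U>a\}$ is a union of runs of sites. The number of runs has bounded integral over $a$, because $U$ has bounded variation there. This proves the first bound.

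For the second, cut the window into $O(R^{3/5})$ pieces of about $R^{2/5}$ sites, and freeze $U$ and $U'$ on each. Freezing causes an error $O(R^{-3/5})$. By (\ref{sums}), each piece then contributes $O(R^{-1}\cdot R^{-2/5}\cdot\ell R^{1/5})$.
\end{proof}

We use four further facts.

\textbf{(A) Order.} Solutions increase with their initial data, input and noise, and subsolutions stay below solutions. An excess input $\eta-O(\eta^2)$ produces an excess of at least $\eta/2$ after unit time.

\textbf{(B) Finite speed.} If the hypotheses of (A) hold only within an integer distance $r$ of $x$, the ordering at $x$ after time $t$ holds up to $C(\Lambda t)^r/r!$. This follows by iterating the integral equation.

\textbf{(C) Contraction.} Fix a small $\delta_1>0$ with $\theta=\Lambda g'(u^*)+2\Lambda\delta_1<1$. Suppose $U\le u^*+\delta_1$ and $U'\ge u^*-\delta_1$ within distance $1$ of $x$. Wherever $U>U'$, both are within $\delta_1$ of $u^*$, so (\ref{sums}) gives
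\begin{equation}\label{contract}
J\big[\tanh(U+z)-\tanh(U'+z)\big](x)\le\theta\max_{|y-x|\le1}(U-U')_+(y).
\end{equation}
Suppose two solutions obey these bounds on the box $|y-x|\le w/2$, $t-w\le t'\le t$, and the input of $U$ exceeds that of $U'$ there by at most $O(\eta^2)$. Then
\[
U(x,t)\le U'(x,t)+O(\eta^2).
\]
Indeed, $Ce^{-\gamma(t'-t+w)}+Ce^{-\gamma(w/2-|y-x|)}+C\eta^2$ is an upper barrier for $U-U'$ when $\theta e^\gamma<1-\gamma$. A shorter time interval suffices if $U\le U'+O(\eta^2)$ at its start. The same statements hold with $-u^*$ in place of $u^*$.

\textbf{(D) Change of measure.} If $U$ receives an extra input $h$, put $\hat h(t)=\int^te^{-(t-t')}h(t')\,dt'$. Then $U-\hat h$ solves the equation without that input, with noise $z+\hat h$. By Girsanov's theorem the shifted noise has a density with second moment $e^{\mathcal C}$, where
\[
\mathcal C=\sigma^{-2}\sum_{y\in\text{ring}}\int h(y,t)^2\,dt
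\]
is the \emph{cost} of $h$. An event of probability $P$ acquires probability at most $(Pe^{\mathcal C})^{1/2}$, and no probability changes by more than $(e^{\mathcal C}-1)^{1/2}$. On any network, the signal has cost $NI^2T/\sigma^2$ up to time $T$.

Finally, $g_t\ge g$ on $(0,\infty)$, and $\Lambda g(a)-a$ is positive on $(0,u^*)$ and negative beyond $u^*$. Comparison with spatially constant profiles gives $|u|\le u^*+o(1)$ for $t_s\le t\le N^3$.

The same comparison proves persistence. By Hoeffding's inequality on a time grid of mesh $1/R$, we have $J\tanh(u^*/2+z^\circ)\ge u^*/2+c$ at all sites until time $e^{\sqrt R}$, except with probability $O(NRe^{\sqrt R-cR})$. On this event the constant $u^*/2$ is a subsolution for any input $o(1)$. By symmetry, both decided states are absorbing until that time.

\subsection*{Derivation of the wall profile and its stability}

The next two lemmas follow classical lines \cite{EM,DOPT}. We give proofs because our kernel is discontinuous. Write $\mathcal Kf(x)=\frac\Lambda2\int_{x-1}^{x+1}f$.

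\begin{lemma}\label{L:front}
The iterates of $f\mapsto\mathcal Kg(f)$ from $u^*\mathrm{sign}(x)$ converge to an odd $C^2$ solution $\phi$ of (\ref{front}) with $\phi'>0$. The functions $u^*-|\phi|$, $\phi'$ and $\phi''$ decay exponentially. Put $\psi=g'(\phi)\phi'$ and $\mathcal Tf=\mathcal K(g'(\phi)f)$. Then $\|e^{t(\mathcal T-1)}f\|\le Ce^{-ct}\|f\|$ for bounded continuous $f$ with $\langle\psi,f\rangle=0$.
\end{lemma}

\begin{proof}
For odd $f$ and $x\ge0$ we have $\mathcal Kf(x)=\frac\Lambda2\int_{|x-1|}^{x+1}f$. So the iteration preserves the order of odd functions on $(0,\infty)$, and the iterates decrease there. Choose a small $k$ with $\Lambda g'(0)\sin k/k>1$. A small multiple of $\sin(kx)1\{|x|\le\pi/k\}$ is then a lower barrier. The limit is odd, nondecreasing and nonzero, so it tends to $\pm u^*$.

Equation (\ref{front}) gives smoothness and $\phi'=\mathcal T\phi'$. A zero of $\phi'$ would spread to the whole line, so $\phi'>0$. For large $|x|$ we have $\phi'(x)\le\theta\max_{|y-x|\le1}\phi'(y)$, which gives the exponential decay.

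On bounded continuous functions, $\mathcal T$ is a compact perturbation of $g'(u^*)\mathcal K$, which has norm below one. Its spectrum near and outside the unit circle therefore consists of isolated eigenvalues of finite multiplicity. Also $\langle\psi,\mathcal Tf\rangle=\langle\psi,f\rangle$.

If $f$ is an eigenfunction with eigenvalue of modulus at least one, then $|f|\le|\mathcal Tf|\le\mathcal T|f|$. Pairing with $\psi$ forces equality throughout. Hence $f$ never vanishes and has constant argument, so $\langle\psi,f\rangle\ne0$. The spectral radius on $\{\langle\psi,f\rangle=0\}$ is thus below one.
\end{proof}

Let $\phi_X(x)=\phi(X-x)$ and $\psi_X(x)=\psi(X-x)$. For $U$ close to some $\phi_{x_0}$, its \emph{position} is the solution $X$ of $\langle\psi_X,U\rangle=0$. When $U=\phi_{x_0}$, this pairing decreases strictly in $X$ and has slope $-\alpha$ at its zero $x_0$. So for nearby $U$ the position is unique, and it is an increasing Lipschitz function of $U$.

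\begin{lemma}\label{L:track}
Let a regular solution of (\ref{E}) start at time $t_0$ within a sufficiently small constant distance of some $\phi_{x_0}$. Then $r=U-\phi_X$ satisfies
\[
\|r(t)\|\le C\big(e^{-c(t-t_0)}\|r(t_0)\|+\eps\big),\qquad
\alpha\dot X=\langle\psi_X,JF(U)\rangle+O(\|r\|^2+\eps^2).
\]
\end{lemma}

\begin{proof}
We have $\dot U=-U+\mathcal Kg(U)+JF(U)+O(1/R)$. Linearize about the fixed profile $\phi_{X(t)}$ for a constant time $T$. Lemmas~\ref{L:noise} and~\ref{L:front} give
\[
\|U(t+T)-\phi_{X(t)}\|\le Ce^{-cT}\|r(t)\|+C_T(\|r(t)\|^2+\eps).
\]
Recentering multiplies this by at most a constant independent of $T$. For large $T$ and small $\|r(t)\|$ we get $\|r(t+T)\|\le\frac12\|r(t)\|+C\eps$, and the first claim follows by iteration. For the second, differentiate $\langle\psi_X,U\rangle=0$. The linear term in $r$ drops out because $\langle\psi,(\mathcal T-1)f\rangle=0$.
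\end{proof}

Fix $\delta\ll\delta_1$ so that solutions starting within $2\delta$ of some $\phi_{x_0}$ keep $\|r\|\le\delta_1/2$. Fix $K$ with $\phi(K)\ge u^*-\delta/4$.

A \emph{wall} is such a solution on the whole line, with constant input $h$ and adapted initial data. It is \emph{mature} when $\|r\|=O(\eps)$, as it is from age $w$ onward. A mature wall has speed $O(\eps)$. Mirror images are also called walls, and their displacements are counted in the direction in which the positive side advances. On the negligible event that a wall ceases to have a position, we freeze $X$.

To prove (\ref{bounds}), expand $\tanh(a+z)$ in orthonormal Hermite polynomials, with coefficients $c_j$. Then $\Gamma=2\sum_{j\ge1}c_j^2/j$, while $2c_1^2=\sigma^2g'^2$ and $2\sum jc_j^2=\sigma^2\E\sech^4(a+z)$. Hence $\sigma^2g'^2\le\Gamma\le\sigma^2g'$. Insert this in (\ref{constants}) and use $g'(\phi)\ge g'(u^*)$.

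\subsection*{Derivation of the motion of a single wall}

Lemma~\ref{L:track} determines the drift only up to $\tilde O(1/R)$, which is much larger than $1/N$. The next lemma removes this error.

\begin{lemma}\label{L:wall}
Each wall has an adapted process $Y$ with the following properties, up to negligible errors, on every block $[t,t+\tau]\subset[0,N^3-\tau]$ on which it is mature.
\begin{enumerate}
\item[(a)] $|Y-X|=\tilde O(R^{-1/2})$, and the increment $\Delta Y$ is $\tilde O(\sqrt{\tau/R})$.
\item[(b)] Given $\F_t$, $\Delta Y$ depends only on the Brownian increments within distance $2w$ of $X(t)$.
\item[(c)] Given $\F_t$, $\Delta Y$ has mean $(m+o(1))h\tau$ and variance $(D+o(1))\tau/R$. Its covariance with the increment of any other mature wall is at least $-o(\tau/R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (D), changing the input by $\pm\eta$ changes the conditional expectation of a later position only negligibly. We use this twice below.

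\emph{Step 1: a martingale.} Let $d_h(t)$ be the mean position at time $t$ of the wall started from $\phi_0$ at time $0$. The symmetry $U(x)\mapsto-U(-x)$ gives $d_0=0$. We claim that a wall $U$ that is mature at time $t$ satisfies
\begin{equation}\label{sandwich}
\E[X(T)\mid\F_t]=X(t)+d_h(T-t)+O(w^2\eps)\qquad(t\le T\le N^3).
\end{equation}
Let $z'$ have fresh stationary values at time $t$, and the same Brownian increments as $z$ afterward. Start walls $U^\pm$ with noise $z'$ and inputs $h\pm\eta$ from $\phi_{x^\pm}$, where $x^\pm$ is the site nearest to $X(t)\pm w^2\eps$. By rotation invariance, their conditional mean positions are exactly $x^\pm+d_{h\pm\eta}(T-t)$.

During $[t,t+2w]$ all three positions move by $O(w\eps)$. This proves the claim for $T\le t+2w$. It also shows that $U^-\le U\le U^+$ on $|x-X(t)|\le K+2$ throughout this period. After time $t+w$ we have $|z-z'|\le\eta^2$. Outside the central interval, (\ref{contract}) then shows that $e=U-U^+$ obeys
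\[
\dot e\le-e+\theta\|e_+\|-\eta/2 .
\]
So $e_+$ vanishes within a further time $C\log(1/\eta)<w$. The same applies to $U^--U$. By (A), the ordering $U^-\le U\le U^+$ holds everywhere from then on, and (\ref{sandwich}) follows.

Apply (\ref{sandwich}) to the wall that defines $d_h$. It shows that $d_h$ is additive up to an error $E=O(w^2\eps)$. Put $v=d_h(N^3)/N^3$ and $M=\max_t|d_h(t)-vt|$. The deviation is at least $M-E$ at some time in $[0,N^3/2]$, since a maximizing $t$ may be replaced by $N^3-t$. Doubling that time gives $2M-3E\le M$, so $M\le3E$. Define
\[
Y(t)=\E[X(N^3)\mid\F_t]-v\,(N^3-t).
\]
Then $Y(t)-vt$ is a martingale and $|Y-X|=\tilde O(R^{-1/2})$.

\emph{Step 2: the increments.} Put $x_0=X(t)$. Throughout the block, $\|U-\phi_{x_0}\|=O(\tau\eps)\le R^{-2/5}$. By Lemma~\ref{L:noise} we may replace $U$ by $\phi_{x_0}$, and $\psi_X$ by $\psi_{x_0}$, in the equation for $\dot X$. The error over the block is $O(\tau\ell R^{-3/5}+\tau^2\eps^2)=O(\eps)$. Replacing $z$ by $z'$ adds $O(w\eps)$. Since $\mathcal K\psi=\phi'$, we obtain
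\begin{equation}\label{Z}
\Delta Y=\frac Z\alpha+\tilde O(R^{-1/2}),\qquad
Z=\frac1R\sum_{|y-x_0|\le w}\phi'(x_0-y)\int_t^{t+\tau}F_y(\phi_{x_0}(y),t')\,dt',
\end{equation}
with $F$ computed from $z'$.

Given $\F_t$, the terms of $Z$ are independent, centered and $O(\tau/R)$. Their variances sum to $(\alpha^2D+o(1))\tau/R$. Bernstein's inequality completes (a). Each integrand is increasing in $z_y'$, a Gaussian process with positive correlations, so the variables $Z$ of two walls have nonnegative covariance. This proves the second-moment statements in (c).

\emph{Step 3: locality.} Resample the block's Brownian increments at sites farther than $2w$ from $x_0$ on the ring. Call the resulting wall $U'$. Until $t'=t+\tau+2w$, both positions stay within $o(1)$ of $x_0$. By (C), the two walls agree up to $O(\eta^2)$ near $x_0\pm w$.

The function equal to $U'$ on $|x-x_0|\le w$ and to $U$ elsewhere therefore solves the equation of $U$ with an input error $O(\eta^2)$. It lies between the walls continued from $U(t)$ with inputs $h\pm\eta$, with margin $\eta/2$ after unit time. After $t+\tau+w$ the two noises differ by at most $\eta^2$. So (C) gives $U'=U+O(\eta^2)$ on $|x-x_0|>w$ at time $t'$.

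From $t'$ onward, both $U$ and $U'$ thus lie between the walls with inputs $h\pm\eta$. Hence $\E|X(N^3)-X'(N^3)|$ is negligible. Taking conditional expectations proves (b).

\emph{Step 4: the drift.} By (D), $d_h(N^3)$ differs by $O(h)$ from the mean position of the zero-input wall in noise $z+\hat h$. Differentiate Girsanov's formula for the latter mean. Its $h$-derivative is
\[
\frac1\sigma\E\Big[X(N^3)\sum_yW_y(N^3)\Big]+o(N^3)
=\frac1\sigma\sum_{\text{blocks}}\E\Big[\Delta Y\sum_y\Delta W_y\Big]+o(N^3),
\]
where $X$ and $Y$ belong to the wall with input $h$.

By (b), only $O(wR)$ sites contribute in each block. The error term in (\ref{Z}) therefore contributes $\tilde O(\sqrt\tau)$ per block. Gaussian integration by parts gives $\E[F_y(a,t')\Delta W_y]=\sigma g'(a)(1-e^{-(t'-t)})$. So $Z/\alpha$ contributes $(1+o(1))\tau\alpha^{-1}\int g'(\phi)\phi'=(m+o(1))\tau$. These estimates are uniform in $|h|\le1/R$. Integrating from $d_0=0$ gives $v=(m+o(1))h$, up to a negligible error.
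\end{proof}

By Azuma's inequality, a wall moves by at most $\tilde O(1+\sqrt{T/R})+O(|h|T)$ in time $T$.

\subsection*{Bounding the network state by domains}

For the proof of (\ref{law}) we have $I=O(1/N)$. A \emph{positive domain} is a pair of walls $U_1,U_2$ with input $I-\eta$, whose positive sides face each other and whose positions satisfy $X_2-X_1\ge6w$. We require that their splice $\underline u$ lie below $u$. Here $\underline u$ equals $U_1$ to the left of the midpoint and $U_2$ to the right, with linear interpolation over a unit interval.

By (C), $U_1=U_2+O(\eta^2)$ near the midpoint. So $\underline u$ solves (\ref{E}) with input $I-\eta+O(\eta^2)$. The inequality $\underline u\le u$ therefore persists, with margin $\eta/2$ after unit time. For mature walls it gives $u=u^*+o(1)$ on $[X_1+w,X_2-w]$. Negative domains are defined symmetrically, with input $I+\eta$, and bound $u$ from above.

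We lay blocks end to end from time $t_s$ and use three operations at their endpoints.
\begin{itemize}
\item \emph{Birth.} Suppose $u\ge u^*-\delta$ on an interval $[x_1-K,x_2+K]$ of length $20w$. The walls started from $\phi(x-x_1)-2\delta$ and $\phi(x_2-x)-2\delta$ form a positive domain. We add it to our family one block later, when it is mature.
\item \emph{Deletion.} A domain shorter than $7w$ is discarded.
\item \emph{Fusion.} Two domains of the same sign that overlap by $3w$ are replaced by the pair of their outer walls. For positive domains, (C) shows that the new splice exceeds the maximum of the old ones by at most $O(\eta^2)$. The margin absorbs this.
\end{itemize}
If a domain overlaps itself around the ring by $3w$, the network has decided for its sign, and we stop. While a domain exists, the network cannot be in the opposite decided state.

Under these rules each wall has boundedly many others within distance $5w$. In martingale estimates we measure positions with $Y$. We write $n$ for the number of domains, and count a fused domain as a new one.

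\begin{lemma}\label{L:occ}
Let $w\le r\le cL$. The expected time for which a given domain exists with length below $r$ is $O(Rr^2)$. The same holds for the gap between two given neighboring domains of the same sign.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:wall}, the length or gap has steps $o(1)$, drift $O(\tau/N)$, and variance of order exactly $\tau/R$ per block. Apply optional stopping to it and to its square. Started below $r$, it leaves $[-4w,10r]$ in expected time $O(Rr^2)$, and does so through the lower end with probability at least $1/2$. A deletion or fusion must precede a lower exit. Repeat at each return below $r$.
\end{proof}

Suppose at most $L^{1.01}$ domains are born by time $RL^{1.01}$. At any time, $O(L^{2/3})$ domains are longer than $L^{1/3}$. Lemma~\ref{L:occ} with $r=L^{1/3}$ controls the others, so
\begin{equation}\label{count}
\E\int_{t_s}^{RL^{1.01}}n\,dt\le CRL^{1.68}.
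\end{equation}
For each sign, let $\Phi^\pm$ be the sum over its domains of $(\text{length}-10w)$. Then $\Phi^\pm\le L$, and each of the three operations raises it by at least $w$. By (\ref{count}) and Lemma~\ref{L:wall}, wall motion contributes a drift of expected total size $O(L^{0.68})$ and a martingale of variance $O(L^{1.68})$. Consequently,
\begin{equation}\label{survive}
\text{a family starting with }\Phi^\pm\ge L^{0.92}\text{ is, with high probability, not extinct by time }RL^{1.01}.
\end{equation}

\subsection*{Formation of domains from the undecided state}

We first produce a sparse set of domains. We then show that domains fill the ring, and finally that half of the ring is positive.

\begin{lemma}\label{L:seed}
Take disjoint stretches of the ring of length $30w$. There are independent events, one per stretch and each of probability at least $N^{-o(1)}$, on which $u(t_s)\ge u^*-\delta$ over the middle $20w$ of the stretch. The same holds for $-u$.
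\end{lemma}

\begin{proof}
Set the noise outside the stretch to zero. Take the event that the resulting solution exceeds $u^*-\delta/2$ on the middle part at time $t_s$. These events are independent, and by (B) they imply the conclusion.

Add a uniform input $k=R^{-1/2}\ell^{-1/10}$ during $[0,1]$. Its cost on the stretch is $O(\ell^{0.9})$. By (D), it suffices to show that the event now has probability at least $1/2$.

Until $t_0=\sqrt\ell$, Gronwall's inequality gives $\|u\|\le e^{Ct_0}\eps\le R^{-2/5}$. By Lemma~\ref{L:noise},
\[
\dot u=-u+g_t'(0)Ju+J\tanh z^\circ+k1_{\{t\le1\}}+O(\ell R^{-3/5}).
\]
Let $G(t)=\exp\int_0^t(\Lambda g_{t'}'(0)-1)\,dt'\ge e^{ct}$. Let $P_t$ be the transition matrix, from time $t$ to $t_0$, of the walk that jumps to a uniformly chosen neighbor at rate $\Lambda g'_t(0)$. For a constant $c_0>0$,
\[
\frac{u(t_0)}{G(t_0)}=c_0k+\Xi+o(k),\qquad \Xi=\int_0^{t_0}G(t)^{-1}P_tJ\tanh z^\circ(t)\,dt .
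\]
The usual concentration-function bound for random walks shows that the entries of $P_tJ$ are at most $CR^{-1}(1+t_0-t)^{-1/2}$. So $\Xi(x)$ is a sum of independent centered terms, one per site. Their bounds have sum $O(1)$ and maximum $O(R^{-1}\ell^{-1/4})$. Hoeffding's inequality gives
\[
\Pp(|\Xi(x)|>c_0k/4)\le2\exp(-c\ell^{1/20}).
\]
Take a union bound over a grid of mesh $\ell^{-3}$ in the stretch. By (\ref{sums}), $\Xi$ varies by $O(R^{-1/2}\ell^{-1/2})=o(k)$ between grid points. With high probability, then, $u(t_0)\ge cke^{c\sqrt\ell}\gg\eps$ on the whole stretch.

From this value, the spatially constant subsolution $\dot a=-a+\Lambda g(a)-C\eps$ rises above $u^*-\delta/4$ in time $O(\ell)\ll t_s$. Now apply (B).
\end{proof}

\begin{lemma}\label{L:fill}
There are a deterministic time $t_1\le RL^{1.01}$ and an adapted family of domains such that, with high probability, at time $t_1$ there are at most $L^{0.9}$ domains and they cover all but $o(L)$ of the ring.
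\end{lemma}

\begin{proof}
Start with the domains of both signs given by Lemma~\ref{L:seed}. Put $\lambda=L^{1/1000}$, and let $t_2\sim R\lambda^2$ be a multiple of $\tau$. Run $\lfloor L\lambda^4\rfloor$ rounds of duration $t_2+2\tau$. There will be at most one birth per round, so (\ref{count}) applies. We stop if either sign dies out, which by (\ref{survive}) has probability $o(1)$. No wall moves by more than $\lambda^{3/2}$ in a round.

Call a round \emph{active} if at its start some uncovered arc is longer than $10\lambda^{3/2}$. Choose one such arc and take the domain at its left end. By symmetry we may suppose it is positive. Let $U$ be its right wall, with position $X$, and let $S=[X+K,X+K+3]$. The round \emph{succeeds} if one of the following occurs during its first $t_2$ time units:
\begin{enumerate}
\item this domain is deleted or fused;
\item at some time, $u>-u^*+\delta/2$ at a site of $S$;
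\item at the end, $u\le-u^*+\delta$ on $[X+K,X+K+20w]$.
\end{enumerate}

\emph{A success allows us to raise $\Phi^++\Phi^-$ by a constant.} In case 1 this is automatic. In case 3 we add a negative domain.

In case 2, $u-U\ge\delta/4-o(1)$ at the site in question. By regularity, $U+\delta_2\chi\le u$ there and nearby, where $\chi$ is a tent function of fixed width and unit height, and $\delta_2$ is any small constant. Start a new wall from $U+\delta_2\chi$. Its position is ahead of $X$ by at least $c\delta_2$. By Lemma~\ref{L:track} it loses at most $C\delta_2^2+o(1)$ of this lead in two blocks. With $\delta_2$ fixed small enough, we gain a constant by substituting it for $U$ at the second following block endpoint. If the domain is deleted or fused before then, we gain from that operation instead.

\emph{An active round succeeds with conditional probability at least $c\lambda^{-3}$.} Shift the noise as in (D), using an input $h=\lambda^{1/8}/t_2$ on the sites within $2\lambda^{3/2}$ of the starting position of $U$. The cost is $O(\lambda^{-1/4})$. Mark the resulting quantities with primes. By (A), $u'\ge u$ and $X'\ge X$.

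Let $V$ be the wall that receives the extra input $h$ everywhere. Then $U\le U'+\hat h\le V$. Splice $U'+\hat h$ to $V$ at distance $\frac32\lambda^{3/2}$ from the starting position, as in Step 3 of Lemma~\ref{L:wall}. The splice lies above the wall with uniform extra input $h-\eta$. Lemma~\ref{L:wall} now gives, at time $t_2$,
\[
\E(X'-X)\ge\tfrac m2\lambda^{1/8},\qquad 0\le X'-X\le2\lambda^{3/2}.
\]
Hence $X'-X\ge20w$ with probability at least $\lambda^{-3/2}$.

Suppose this happens and case 2 occurs for neither noise. Then $u\le-u^*+\delta/2$ at all times on $S$. Because $u\le u'$, the same bound holds on $S'$. The two strips start together and move continuously. If $u$ first reached $-u^*+\delta$ at a site between them, all neighbors of that site would lie in or between the strips. At that site we would have
\[
\dot u\le u^*-\delta-\Lambda g(u^*-\delta)+o(1)<0,
\]
which is impossible. So case 3 occurs for the original noise.

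Thus at least one of the two noises gives a success whenever $X'-X\ge20w$. By (D), the success probability $q$ satisfies $q+\sqrt{2q}\ge\lambda^{-3/2}$, as claimed.

Since $\Phi^++\Phi^-\le2L$, the expected number of active rounds is $O(L\lambda^3)$. By (\ref{count}), the expected number of rounds that start with $n>L^{0.9}$ is $o(L)$. Both are a vanishing fraction of all rounds. So some deterministic round starts, with high probability, inactive and with $n\le L^{0.9}$. Let $t_1$ be its starting time. The uncovered length is then at most $10\lambda^{3/2}L^{0.9}=o(L)$.
\end{proof}

\begin{lemma}\label{L:half}
Let $\A$ be the union of the positive domains at time $t_1$, rescaled to the unit circle. Then $1_\A\to1/2$ weakly, in probability.
\end{lemma}

\begin{proof}
Put $H=L^{0.95}$. By Lemma~\ref{L:fill}, it suffices to show that $\E u(x,t_1)\to0$ and that covariances at distances beyond $6H$ tend to zero uniformly. Take $x=0$.

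Run a separate family consisting only of the positive domains born at time $t_s$ in $[H,2H]$. By Lemma~\ref{L:seed} and (\ref{survive}), it survives until $t_1$ with high probability. Its walls move by at most $L^{0.6}$. Trace a surviving domain back through its fusions. This gives a continuous path on $[t_s,t_1]$ that stays inside a positive domain, at least $2w$ from its ends, and moves only when an end forces it to. A second such path comes from $[-2H,-H]$.

Let $u'$ be the solution with the same noise and input $I-\eta$ on $[-3H,3H]$, and with independent noise and zero input elsewhere. By (B), $u'\le u+\eta^2$ on $[-\frac52H,\frac52H]$ until time $t_s+w$. Afterward, (C) gives $u'\le u+C\eta^2$ within distance $2$ of both paths. If $u'-u$ first reached $2C\eta^2$ between the paths, its derivative there would be at most $2C\Lambda\eta^2-\eta<0$. Hence
\[
u'(0,t_1)\le u(0,t_1)+o(1)\quad\text{with high probability.}
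\]
The input of $u'$ has cost $O(N^{-2}\cdot RH\cdot RL^{1.01})=o(1)$. By (D) and symmetry, $\E u'(0,t_1)\to0$. So $\liminf\E u(0,t_1)\ge0$, and negative domains give the reverse bound.

The two variables now have asymptotically equal means and are ordered up to $o(1)$. It follows that $\E|u(0,t_1)-u'(0,t_1)|\to0$. Averaging over the independent noise, we see that $u(0,t_1)$ is close in mean to a function of the noise on $[-3H,3H]$. This proves the covariance statement.
\end{proof}

\subsection*{Derivation of the decision law}

Let $\A$ be a finite union of arcs of the unit circle. Let their endpoints perform independent standard Brownian motions with outward drift $\beta$, and annihilate on meeting. Write $H^+(\A,t)$ and $H^-(\A,t)$ for the probabilities that by time $t$ the set is the whole circle or is empty, respectively.

Without drift this is the continuum voter model. Its entrance laws on the line are classified in \cite{HOV}, and neutral fixation times on the circle are studied in \cite{Zho}. The Pfaffian method used below is standard for annihilating particles \cite{TZ,PTZ}.

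We need one estimate, for large $M$, on the number $n$ of arcs:
\begin{equation}\label{dyadic}
\E\int n\,1\{n>M\}\,dt\le C/M .
\end{equation}
While $2^{j-1}<n\le2^j$, at least half of the arcs are shorter than $8\cdot2^{-j}$. At most $2^{j+1}$ arcs occur during this period. As in Lemma~\ref{L:occ}, each spends expected time $O(4^{-j})$ being that short. Summing over $j$ proves (\ref{dyadic}).

\begin{lemma}\label{L:limit}
If $1_{\A_k}\to1/2$ weakly, then $H^\pm(\A_k,t)$ converges to the right side of (\ref{law}).
\end{lemma}

\begin{proof}
For the driftless system, let $G^\pm(\A,t)$ be the expectation of $\exp(-\beta^2\int_0^tn)$ on the event that defines $H^\pm$. Girsanov's theorem gives
\begin{equation}\label{HG}
H^+=e^{\beta(1-|\A|)}G^+,\qquad H^-=e^{-\beta|\A|}G^- .
\end{equation}

We first show that the limiting behavior of $G^\pm$ does not depend on the sequence. We use the following duality \cite[Section 9]{DEFKZ}. In the driftless system, the probability that given points all lie in $\A(s)$ equals the probability that coalescing Brownian motions from those points all lie in $\A$ at time $s$.

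The surviving Brownian particles have a joint density, so this probability converges along $\A_k$ to a limit independent of the sequence. The same is then true of the law of $1_{\A(s)}$ in the weak topology. By (\ref{dyadic}), $\E\int_0^sn=O(\sqrt s)$. Thus $n(s)$ is tight, and
\[
G^\pm(\A_k,t)=\E\,G^\pm(\A(s),t-s)+O(\sqrt s).
\]
The function $G^\pm(\cdot,t-s)$ is continuous on the compact set of unions of at most $M$ arcs, because nearby configurations can be coupled to agree after a short time with probability close to one. Let $k\to\infty$, then $M\to\infty$, then $s\to0$. This proves the independence.

We may therefore take $2n$ equally spaced endpoints $x_j=j/2n$, for which $G^+=G^-$. Let $Q_t$ solve $\partial_tQ=Q''-\beta^2Q$ on $(0,1)$, with boundary values $1$ and initial value $0$. Then
\[
G^++G^-=\mathrm{Pf}\,[Q_t(x_j-x_i)]_{i<j}.
\]
Indeed, every term of the Pfaffian solves the backward equation with killing rate $\beta^2n$. When two neighboring points meet, the Pfaffian reduces to the one without them. This includes the last and first points, since $Q_t(1-x)=Q_t(x)$. At $t=0$ it vanishes unless no points remain. It\^o's formula gives the identity.

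The matrix is skew-circulant, with eigenvectors $e^{\mathrm i\pi kx_j}$ for odd $k$. Hence
\[
G^++G^-=\prod_{0<k<2n,\ k\text{ odd}}|\nu_k(t)|,\qquad
\nu_k(t)=\sum_{j=1}^{2n-1}Q_t(x_j)\sin(\pi kx_j).
\]
Put $r_k=\beta^2+\pi^2k^2$ and $b_k=4\pi k/r_k$. Then
\[
Q_t(x)=\frac{\cosh\beta(x-\frac12)}{\cosh(\beta/2)}-\sum_{k=1,3,\dots}b_ke^{-r_kt}\sin(\pi kx).
\]
Summation by parts and the orthogonality of discrete sines give
\[
\nu_k(\infty)=\frac{\sin(\pi k/2n)}{\cosh(\beta/2n)-\cos(\pi k/2n)},\qquad
\nu_k(\infty)-\nu_k(t)=n\big(b_ke^{-r_kt}+O(e^{-4n^2t})\big).
\]
We have $\nu_k(\infty)/n\to b_k$ for fixed $k$, and $\nu_k(\infty)\ge cn/k^2$ for all $0<k<2n$. By dominated convergence,
\[
\prod_k\frac{|\nu_k(t)|}{\nu_k(\infty)}\longrightarrow\prod_{k=1,3,\dots}(1-e^{-r_kt}).
\]
Finally, $\cosh\big(\beta(|\A(t)|-\frac12)\big)\exp(-\beta^2\int_0^tn)$ is a bounded martingale. So $G^++G^-=1/\cosh(\beta/2)$ at $t=\infty$. Inserting these facts in (\ref{HG}) proves the lemma.
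\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ring}]
From time $t_1$ keep only the positive domains, and allow only deletion and fusion. Rescale space by $L$ and time by $T_N=RL^2/D$. Then $t_1$ becomes $o(1)$. By Lemma~\ref{L:wall}, each wall has outward drift $\beta+o(1)$ and variance $1+o(1)$ per unit time. All deletions and fusions together remove a length $O(wL^{0.9}/L)=o(1)$. By Lemma~\ref{L:occ}, the proof of (\ref{dyadic}) applies to this system.

Let $S$ be the first time at which $n\le M$, and put $S'=S+M^{-2}$. Then $\E S'=O(M^{-2})+o(1)$, and the integral of $n$ from $t_1$ to $S'$ has mean $O(1/M)$. For a smooth function $f$, Taylor's formula and Lemma~\ref{L:wall} show that its integral over the domains changes by $O(M^{-1/2})+o(1)$ in mean up to $S'$. By Lemma~\ref{L:half}, $1_{\A(S')}\to1/2$ weakly in probability, as $N\to\infty$ and then $M\to\infty$.

After $S$ there are at most $2M$ walls. Continue each discarded wall by an independent Brownian motion with the same drift. By Lemma~\ref{L:occ}, two remaining walls are within the original distance $5w$ for a total rescaled time $o(1)$. At other times their increments are conditionally independent, up to negligible errors. By the martingale central limit theorem, the displacements converge to independent Brownian motions with outward drift $\beta$.

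At time $S'$ the limiting positions are almost surely distinct. From distinct positions, Brownian collisions occur one at a time, and the colliding paths cross immediately. Deletion and fusion therefore converge to annihilation. The probability that the positive domains have wrapped around the ring by time $t$, or have died out by then, is accordingly $\E H^\pm(\A(S'),t-S')$, up to an error that vanishes as $N\to\infty$ and then $M\to\infty$. By Lemma~\ref{L:limit} and monotonicity in time, these probabilities converge to the right side of (\ref{law}).

Wrapping of the positive domains implies a positive decision, which gives the lower bound in (\ref{law}). A positive decision implies that the negative domains have died out. The same calculation for those domains, with $-\beta$ in place of $\beta$, gives the matching upper bound. Negative decisions are symmetric.

Persistence was proved in the first subsection. The case $NI\to\infty$ follows from (A) and persistence, by letting $\beta\to\infty$ in (\ref{law}).
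\end{proof}

\subsection*{Accuracy of well-mixed networks}

\begin{proof}[Proof of Theorem~\ref{T:mixed}]
Split each vector $f$ into its mean $\bar f$ and a remainder $f_\perp$, and let $|\cdot|$ denote the root-mean-square norm. On vectors of mean zero, $\mu A$ has norm $\epsilon_N\to0$. Hence $|u_\perp|\le\epsilon_N$ at all times. By Hoeffding's inequality, with high probability and uniformly until time $e^{\sqrt R}$,
\[
\dot{\bar u}=-\bar u+\Lambda g_t(\bar u)+o(1),\qquad
\overline{\sech^2s}=g_t'(\bar u)+o(1),\qquad \bar s=\bar u+o(1).
\]
Choose $a_0>0$ so that $\Lambda g_t'\ge1+2c$ on $[-a_0,a_0]$ for all $t$. Once $|\bar u|$ reaches $a_0$ it stays at least that large, and the sign of $\bar s$ is fixed. We show that this happens by time $C\ell$.

Write $W_i(t)=W_i^\perp(t)+N^{-1/2}\zeta\min(t,1)$, where $\zeta=N^{-1/2}\sum_iW_i(1)$ is a standard Gaussian independent of $W^\perp$. The estimates above hold simultaneously for all $|\zeta|\le\ell$. The derivative $e=\partial s/\partial\zeta$ is nonnegative and solves
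\[
\dot e=-e+\mu A(e\sech^2s)+\sigma N^{-1/2}1_{\{t\le1\}} .
\]
While $|\bar u|\le a_0$, we therefore have
\[
\dot{\bar e}\ge(2c-o(1))\bar e-\Lambda|e_\perp|+\sigma N^{-1/2}1_{\{t\le1\}},\qquad
\frac d{dt}|e_\perp|\le-|e_\perp|+\epsilon_N(\bar e+|e_\perp|).
\]
These inequalities preserve $|e_\perp|\le2\epsilon_N\bar e$, and give $\bar e\ge c'N^{-1/2}e^{ct}$ for $t\ge1$.

On $|\zeta|\le\ell$, the mean $\bar s(t)$ is bounded and increasing in $\zeta$, with derivative $\bar e$. So the values of $\zeta$ for which $|\bar u|$ has not reached $a_0$ by time $t$ have measure $O(\sqrt Ne^{-ct})$. This is $o(1)$ at $t=C\ell$.

With high probability, the sign at time $T$ thus equals the sign at time $\min(T,C\ell)$. Up to that time the signal has cost $O(NI^2\ell)=o(1)$. Without a signal the two signs are equally likely, and (D) completes the proof.
\end{proof}

\end{document}
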